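# Full maximum likelihood estimation and inference for large dynamic factor models with errors of unknown persistence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator that maximizes the exact state space likelihood of a large factor model jointly over the loadings, the factor dynamics, and a separate autoregression for each idiosyncratic error. Bai and Li (2012) left its statistical analysis open. We prove existence, rates of convergence and limiting distributions. Each factor and each error may be stationary, nearly integrated or integrated, and no series is classified or differenced. The Kalman smoother at the estimated parameters is equivalent, at every date, to the smoother at the true parameters. It is therefore efficient in the Gaussian model, with the exact constant, whereas two-step GLS generally is not. Its error variance has order $(Nn)^{-1/2}$, where $n=\sum_i(1-\rho_i)^2$ and the $\rho_i$ are the idiosyncratic roots. When $N$ and $T$ are comparable, it suffices that $n$ outgrow every power of $\ln N$.

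**Key Words:** Dynamic factor models; Maximum likelihood; Kalman smoother; Unit roots; Efficiency; Inferential theory

## 1 Introduction

Large dynamic factor models are often fitted by maximizing a Gaussian likelihood in which both the factors and the idiosyncratic errors are autoregressive. The factors are then extracted by the Kalman smoother (Watson and Engle, 1983; Bańbura and Modugno, 2014). Bai and Li (2012, Section 5.2) call this method full maximum likelihood. They give an algorithm for it and find it the best of seven estimators in their baseline simulations. Their theory, however, covers a static quasi-likelihood and a two-step GLS refinement, and they leave the full maximum likelihood estimator (MLE) as an open problem.

This paper solves that problem, without the stationarity that they assume. There are three main findings.

First, estimating the parameters has no first order effect on the smoothed factors (Theorem 4). In the Gaussian model the smoother is thus as accurate as any procedure could be with all parameters known (Theorem 5). Even for stationary data its limiting variance is below that of two-step GLS, unless the idiosyncratic roots are homogeneous.

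Second, this holds uniformly over the persistence of the errors and the factors. Suppose that $N=T$, that $N^{\alpha}$ of the errors are stationary for some $\alpha>0$, and that the rest are random walks. Cumulating estimates of the differenced factors is then inconsistent. The MLE, which is not told which errors are stationary, recovers the factor levels at the optimal rate $N^{(1+\alpha)/4}$, and its Kalman variances give valid confidence regions.

Third, the parameter estimators behave as if the factors were observed (Theorem 2). When a fixed share of the errors is stationary, this needs essentially the usual condition $\sqrt T/N\to0$. If the likelihood is also correctly specified, that condition can be dropped (Theorem 3).

The closest earlier work is as follows. Doz et al. (2012), Bai and Li (2012) and Barigozzi and Luciani (2019a) develop asymptotic theory for likelihoods that treat the errors as white noise; the last paper also discusses extensions to serially correlated errors. Breitung and Tenhofen (2011) analyze two-step GLS with stationary autoregressive errors. Iwakura and Okui (2014) derive efficiency bounds when the error dynamics are described by common parameters, and Heinemann (2017) studies GLS under a separable covariance. Poncela and Ruiz (2012) and Barigozzi et al. (2026) study the errors of Kalman factor estimates for given parameters.

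For integrated data, principal components in levels work with stationary errors (Bai, 2004) but can be spurious otherwise (Onatski and Wang, 2021). Bai and Ng (2004) and Barigozzi et al. (2021) difference the data and cumulate. Barigozzi and Luciani (2019b) prove consistency of an EM estimator with stationary errors. They give an informal analysis of integrated errors, assuming that these are known and form a vanishing share of the panel. Hamilton et al. (2026) avoid classifying the series by extracting factors from forecast errors, which is a different target from the factor levels.

The analysis faces three difficulties. The likelihood is not concave and its dimension grows. Near unity, a root is not estimated accurately relative to its distance from one. Finally, when most errors are integrated, the likelihood is unusually flat in one direction: the loadings of the stationary series can be rescaled against the others at little cost. The proof compares the MLE with an explicit infeasible estimator, and Lemma B.3 constructs a rotation that controls the flat direction.

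We write $\|A\|$ and $\langle A,B\rangle$ for the Frobenius norm and inner product, and $\|A\|_{op}$ for the operator norm. For a matrix $x$ with rows $x_t'$, let $\|x\|_\infty=\max_t\|x_t\|$ and $\|x\|_1=\sum_t\|x_t\|$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $r$ and the constant $C$ in the assumptions. Put $\ell=\ln(NT)$. A sequence $a$ is *negligible* if $a\ell^c\to0$ for every $c$. We write $X\prec Y$ if, for some constant $c$, $X\le\ell^cY$ with probability tending to one, simultaneously in all free indices. We write $X\ll Y$ if $X\prec aY$ for a negligible $a$.

## 2 Dynamic factor models

For $i\le N$ and $t\le T$, let

$$z_{it}=\lambda_i'f_t+e_{it},\qquad e_{it}=\rho_ie_{i,t-1}+\epsilon_{it},\qquad f_t=\Psi f_{t-1}+u_t, \tag{1}$$

with $e_{i0}=0$, $f_0=0$ and a known, fixed number $r$ of factors. Apart from the initial conditions, this is system (10) of Bai and Li (2012).

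Let $z_i,e_i,\epsilon_i$ be the $T\times1$ vectors for series $i$, and let $F$ and $U$ have rows $f_t'$ and $u_t'$. Let $L$ be the $T\times T$ lag matrix, $\Delta=I-L$ and $D(\rho)=I-\rho L$. Put $\sigma_i^2=\mathrm{var}(\epsilon_{it})$, $w_i=\sigma_i^{-2}$, $D_i=D(\rho_i)$ and $\Sigma=\mathrm{var}(u_t)$.

The parameter is $\theta=\{(\lambda_i,\rho_i,\sigma_i^2)_{i\le N},\Psi,\Sigma\}$. Define symmetric operators on $T\times r$ matrices by

$$\langle m,J_0m\rangle=\sum_iw_i\|D_im\lambda_i\|^2,\qquad \langle m,Km\rangle=\|(m-Lm\Psi')\Sigma^{-1/2}\|^2,\qquad J=J_0+K .$$

The likelihood treats all innovations as independent and normal. Up to a constant, minus twice its logarithm is $\min_mG(\theta,m)$, where

$$G(\theta,m)=\sum_i\big\{w_i\|D_i(z_i-m\lambda_i)\|^2-T\ln w_i\big\}+\langle m,Km\rangle+\ln|J|-\ln|K| . \tag{2}$$

### 2.1 Assumptions

All true parameters may vary with $N$ and $T$. Put $\kappa_i=1-\rho_i$, $\bar\kappa_i=\kappa_i+1/T$, and

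$$n=\sum_i\kappa_i^2,\qquad b=\sqrt{N/n},\qquad v=\frac1{\sqrt{Nn}}=\frac1{nb}.$$

Here $n$ is the effective number of stationary errors. It will turn out that $b$ is the width of the smoothing window and $v$ is the order of the smoother's error variance. Let $C$ be a large constant.

**Assumption A [Factors].** The $u_t$ are i.i.d. $N(0,I_r)$ and independent of the errors. Also $\Psi=P\,\mathrm{diag}(\psi_1,\dots,\psi_q,\Psi_s)P^{-1}$, where $0\le q\le r$, $\psi_j\in[0,1]$, $\|\Psi_s\|_{op}\le1-1/C$ and $\|P\|+\|P^{-1}\|\le C$.

This allows stationary, cointegrated and random walk factors, and roots approaching one at any speed.

**Assumption B [Loadings].** $\|\lambda_i\|\le C$, $\ \sum_i\lambda_i\lambda_i'\ge(N/C)I_r$ and $\sum_i\kappa_i^2\lambda_i\lambda_i'\ge(n/C)I_r$.

The last condition says that the series with mean-reverting errors load on all the factors.

**Assumption C [Errors].** $-1+2/C\le\rho_i\le1$ and $2/C\le\sigma_i^2\le C/2$. With $\Omega=(\tau_{ij})$ the covariance matrix of $(\epsilon_{1t},\dots,\epsilon_{Nt})'$, one of the following holds.

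- C.1 These vectors are i.i.d. $N(0,\Omega)$ over $t$, with $\Omega\ge I/C$ and $\sum_j|\tau_{ij}|\le C$.
- C.2 The $\epsilon_{it}$ are independent and symmetric, with $E\exp(\epsilon_{it}^2/C)\le2$.

Thus the likelihood may be misspecified, either by cross-sectional correlation of unknown form or by non-normality.

**Assumption D [Parameter space].** The likelihood is maximized over $\rho_i\in[-1+1/C,1]$ and $\sigma_i^2\in[1/C,C]$. The loadings, $\Psi$ and $\Sigma>0$ are unrestricted.

**Assumption E [Sample sizes].** The following $\zeta$ is negligible:

$$\zeta^2=\frac{(1+N/T)^2}{n}+\frac bT\sum_i\eta_i^2,\qquad \eta_i^2=\min\Big\{\bar\kappa_i,\frac1{T\bar\kappa_i}\Big\}.$$

Since $\eta_i^2\le T^{-1/2}$, the second term is at most $(N/T)^{3/2}n^{-1/2}$. If $N=O(T)$, Assumption E therefore asks only that $1/n$ be negligible.

Suppose instead that $n\asymp N$ and that each root is either bounded away from one or within $C/T$ of one. Then $\zeta\asymp N^{-1/2}+\sqrt N/T$. Up to logarithms, Assumption E is then the condition $\sqrt N/T\to0$ of Bai and Li.

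### 2.2 First order condition and identification

The minimizer of (2) over $m$ is the Kalman smoother. It solves

$$Jm=\sum_iw_iD_i'D_iz_i\lambda_i'. \tag{3}$$

Let $\hat F$, with rows $\hat f_t'$, be the smoother at an estimate $\hat\theta$. Let $F^o$, with rows $f_t^{o\prime}$, be the smoother at the true parameters. The Kalman variance $V_t$ is the $t$th diagonal $r\times r$ block of $J^{-1}$, and $\hat V_t$ is its value at $\hat\theta$.

For invertible $R$, the *rotation*

$$(\lambda_i,\Psi,\Sigma,m)\mapsto(R^{-1}\lambda_i,\ R'\Psi R'^{-1},\ R'\Sigma R,\ mR)$$

leaves (2) unchanged. Theorems 2 to 5 hold after one random rotation, the same for all series and dates. If the likelihood is maximized under the normalization $\Sigma=I_r$, this rotation satisfies $R'R\to_pI_r$.

## 3 Asymptotic properties of the estimators

### 3.1 Consistency and convergence rate

The first result does not need any error to be stationary.

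**Theorem 1 (Average rates).** *Let Assumptions A–D hold and let $1/N+1/T$ be negligible. Uniformly over all $\hat\theta$ whose likelihood is at least that of the true parameter,*

$$\frac1N\sum_i\big\{(\hat\rho_i-\rho_i)^2+(\hat\sigma_i^2-\sigma_i^2)^2\big\}+\frac1T\min_R\|\Delta(\hat FR-F)\|^2\prec\frac1N+\frac1T .$$

So the likelihood in levels always recovers the differenced factors, at the usual principal components rate up to logarithms.

### 3.2 Asymptotic representation and limiting distribution

Consider the following infeasible estimators, which use the true errors and factors:

$$\rho_i^*=\min\Big\{1,\frac{\langle e_i,Le_i\rangle}{\|Le_i\|^2}\Big\},\qquad \lambda_i^*=\arg\min_\lambda\|D(\rho_i^*)(z_i-F\lambda)\|,\qquad \sigma_i^{*2}=\frac{\|\epsilon_i\|^2}T .$$

Let $\Psi^*$ be the least squares coefficient of $f_t$ on $f_{t-1}$. Put $s_i=(T/\bar\kappa_i)^{1/2}$, which has order $\sqrt T$ for a stationary error and equals $T$ for a random walk. Define

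$$\begin{aligned}\chi={}&\max_i\Big\{\|D(\hat\rho_i)F(\hat\lambda_i-\lambda_i^*)\|+s_i|\hat\rho_i-\rho_i^*|+\sqrt T|\hat\sigma_i^2-\sigma_i^{*2}|\Big\}\\&+\|LF(\hat\Psi-\Psi^*)'\|+\sqrt T\,\|\hat\Sigma-U'U/T\| .\end{aligned}$$

Each difference is measured on the scale of the infeasible estimator's standard error.

**Theorem 2 (Existence and representation).** *Under Assumptions A–E, with probability tending to one the likelihood has a maximizer. Every maximizer can be rotated so that*

$$\chi\prec T^{-1/4}+\zeta\sqrt{Tv}.$$

If $n\asymp N$, the bound is $T^{-1/4}+\sqrt T/N$. The second term reflects a possible bias of order $1/N$, as in Bai and Li. A correctly specified likelihood removes it.

**Theorem 3 (Correct specification).** *In addition to Assumptions A–E, let the $\epsilon_{it}$ be independent and normal, and let $n\ge N/C$. Then $\chi\prec T^{-1/4}+N^{-1/2}$.*

**Corollary 1 (Limiting distributions).** *Assume either the conditions of Theorem 3, or those of Theorem 2 with $\zeta\sqrt{Tv}$ negligible. Then, for each $i$,*

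$$\sigma_i^{-1}(F'D_i'D_iF)^{1/2}(\hat\lambda_i-\lambda_i)\to_dN(0,I_r),\qquad \sqrt T(\hat\sigma_i^2-\sigma_i^2)=\frac1{\sqrt T}\sum_t(\epsilon_{it}^2-\sigma_i^2)+o_p(1).$$

*For fixed $|\rho_i|<1$, $\sqrt T(\hat\rho_i-\rho_i)\to_dN(0,1-\rho_i^2)$. For $\rho_i=1$ and a standard Brownian motion $W$,*

$$T(\hat\rho_i-1)\to_d\min\Big\{0,\ \int_0^1W\,dW\Big/\int_0^1W^2\Big\}.$$

The single statement for $\hat\lambda_i$ covers both the rate $\sqrt T$ and the rate $T$ of a cointegrating regression.

## 4 Asymptotic properties for the estimated factors

The next theorem is the main result. It does not require $\zeta\sqrt{Tv}$ to be small.

**Theorem 4 (Oracle property of the smoother).** *Under Assumptions A–E, for every maximizer of the likelihood, rotated as in Theorem 2,*

$$\max_{t\le T}\|\hat f_t-f_t^o\|\prec\zeta\sqrt v,\qquad \max_{t\le T}\|V_t^{-1/2}\hat V_tV_t^{-1/2}-I_r\|\prec\zeta .$$

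**Corollary 2 (Limiting distribution of the factors).** *Under Assumptions A–E, let $b\le t\le T$ and $\Upsilon_t=\mathrm{var}(f_t^o-f_t)$. Then $\Upsilon_t\asymp vI_r$ and*

$$\Upsilon_t^{-1/2}(\hat f_t-f_t)\to_dN(0,I_r).$$

*If $\Omega$ is diagonal, then $\Upsilon_t=V_t$ and $(\hat f_t-f_t)'\hat V_t^{-1}(\hat f_t-f_t)$ has a limiting chi-squared distribution with $r$ degrees of freedom.*

The rate of convergence is $(Nn)^{1/4}$. The date $t=T$, used in nowcasting, is included. The restriction $t\ge b$ only excludes dates at which the known initial value makes the variance smaller.

## 5 Efficiency and comparison with other estimators

**Theorem 5 (Efficiency).** *Let Assumptions A–E hold with independent normal $\epsilon_{it}$. Let $\tilde F$ be any $T\times r$ function of the data and the true parameters. For every symmetric convex set $\mathcal C$,*

$$P(\tilde f_t-f_t\in\mathcal C)\le P\{N(0,V_t)\in\mathcal C\}.$$

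*Moreover $\sum_t\mathrm{tr}V_t\asymp Tv$, and*

$$\min_R\|\tilde FR-F\|^2\ge\{1-o_p(1)\}\sum_t\mathrm{tr}V_t,\qquad \|\hat F-F\|^2=\{1+o_p(1)\}\sum_t\mathrm{tr}V_t .$$

The second lower bound grants the competitor its best rotation. Away from the ends of the sample, the bound has the classical signal extraction form.

**Proposition 1 (The efficient variance).** *Under Assumptions A–E, if $\min(t,T-t)/b\to\infty$, then*

$$V_t=\frac{1+o(1)}{2\pi}\int_{-\pi}^{\pi}\Big(\sum_iw_i(1-2\rho_i\cos x+\rho_i^2)\lambda_i\lambda_i'\Big)^{-1}dx .$$

*For $r=1$ this is $\{1+o(1)\}\big[\sum_iw_i\lambda_i^2(1-\rho_i)^2\cdot\sum_iw_i\lambda_i^2(1+\rho_i)^2\big]^{-1/2}$.*

**Remark 1 (Stationary errors).** For $r=1$, the two-step estimator in Corollary 5 of Bai and Li (2012) has asymptotic variance $[\sum_iw_i\lambda_i^2(1-\rho_i^2)]^{-1}$. By the Cauchy–Schwarz inequality, the expression in Proposition 1 is smaller unless all series with nonzero loadings have the same root.

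In the design of their Table 1.2, $\rho_i\sim U[0,0.9]$ independently of the loadings and of $\mathrm{var}(e_{it})$. The formula then gives the variance ratio

$$\Big[E\frac{1-\rho}{1+\rho}\;E\frac{1+\rho}{1-\rho}\Big]^{-1/2}\approx0.755 .$$

At $N=150$ and $T=100$, their trace ratios imply unexplained shares of $0.006$ for full maximum likelihood and $0.008$ for the two-step method. The formula says that this relative gain persists in the limit.

**Remark 2 (Integrated errors).** Let $r=1$ and $\lambda_i=\sigma_i=1$, with independent errors of which $n$ are white noise and $N-n$ are random walks. With known loadings, differencing and cumulating gives error variance $\{n+(N-n)t\}/N^2$. This does not vanish when $t\asymp N$ and $n\le N/2$. Averaging the stationary series, if they were known, gives $1/n$. The MLE attains $\{n(4N-3n)\}^{-1/2}$. It takes the short-run movements of the factor from all $N$ series and the level from the $n$ stationary ones.

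## 6 Conclusion

Full maximum likelihood has a complete first order theory in large panels, and the same estimator is efficient for stationary, integrated and mixed data. The results concern the global maximizer in the first order model (1), with a known number of factors and no deterministic terms. They do not assert that a particular algorithm finds that maximizer. The side conditions lose logarithmic factors, but the limiting distributions and the efficiency statements do not.

---

# Supplement: Proofs

## Appendix A: Preliminary results and consistency

Unadorned parameters are true values. Hats and stars carry over to derived quantities, as in $\hat D_i=D(\hat\rho_i)$ and $\kappa_i^*=1-\rho_i^*$. A term $O_\prec(Y)$ has norm $\prec Y$, and $\iota_t$ is the $t$th unit vector. Put $\mu_i=\min(\sqrt T,1/\bar\kappa_i)$. Then

$$\mu_i/s_i=\eta_i\le T^{-1/4},\qquad s_i\gtrsim\sqrt T,\qquad 1/s_i\le\bar\kappa_i .$$

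For $\rho$ in the parameter space and $\kappa=1-\rho$, we have $D(\rho)=\Delta+\kappa L$ and $\|D(\rho)x\|\ge(1-|\rho|)\|x\|$. Hence

$$\|D(\rho)x\|\asymp\|\Delta x\|+\kappa\|x\|. \tag{A.1}$$

The eigenvalues of $\Delta'\Delta$ are $4\sin^2\frac{(2j-1)\pi}{4T+2}\asymp(j/T)^2$ for $j\le T$. Direct expansion gives

$$W(\rho):=D(\rho)'D(\rho)=\rho\Delta'\Delta+\kappa^2I+\rho\kappa\,\iota_T\iota_T', \tag{A.2}$$

$$\langle D(\rho)x,Ly\rangle=x_Ty_T+\langle x,(\kappa L'L-\Delta)y\rangle. \tag{A.3}$$

We use two probability tools. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $x$ has independent, centered, uniformly sub-Gaussian coordinates, then

$$P(|x'Bx-Ex'Bx|>s)\le2\exp\{-c\min(s^2/\|B\|^2,\ s/\|B\|_{op})\}.$$

The innovations $(\epsilon,U)$ are a bounded linear image of such a vector with unit variances. So, for vectors $X,Y$ linear in the innovations,

$$|X'Y-EX'Y|\lesssim\ell\,\|\mathrm{var}X\|_{op}^{1/2}(E\|Y\|^2)^{1/2},\qquad \|X\|^2\prec E\|X\|^2. \tag{A.4}$$

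These hold with probability tending to one, simultaneously for polynomially many pairs. They also apply to $\epsilon$ conditionally on $F$. Bounds over a space of fixed dimension follow by applying them to an orthonormal basis.

The second tool concerns scalars $\phi_i(\epsilon_i,F)$ that are odd in $\epsilon_i$. For nonrandom $c_i$,

$$|\phi_i|\prec c_i\quad\text{implies}\quad\Big|\sum_i\phi_i\Big|\prec\Big(\sum_ic_i^2\Big)^{1/2}. \tag{A.5}$$

To prove this, condition on $F$ and set $\phi_i$ to zero when $|\phi_i|>\ell^cc_i$. The truncated variables are bounded and odd, so they have mean zero. Theorem 1(i) of Chen et al. (2015) applies to centered jointly normal vectors $X_i$ whose joint covariance is at most $p$ times its block diagonal. It states that $E\prod_ig_i(X_i)\le\prod_i\{Eg_i(X_i)^p\}^{1/p}$ for all $g_i\ge0$. Under C.1 this applies to the $\epsilon_i$ with $p\lesssim1$, and under C.2 the same inequality holds with $p=1$. Taking $g_i=e^{s\phi_i}$, Hoeffding's lemma and a Chernoff bound give (A.5).

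For $x\in\mathbb R^r$, let $|x|_p^2=\sum_{j<p}\|\Psi'^jx\|^2\ge\|x\|^2$. For a matrix, sum this over the columns.

**Lemma A.1.** *Under the conditions of Theorem 1:*

*(a) For $p\le T$, $|x|_T^2\lesssim(T/p)|x|_p^2$. Also $x=x_1+x_2$ with $|x_1|_T^2+p\|x_2\|^2\lesssim|x|_p^2$.*

*(b) For $p\le T/\ell^2$, $\sqrt T|x|_p\prec\|(I-L^p)Fx\|$.*

*(c) $\|\Delta Fx\|_\infty\prec\|x\|\prec\|\Delta Fx\|/\sqrt T$, $\ \|Fx\|_\infty\prec|x|_T\prec\|LFx\|/\sqrt T$, and $\|Fx\|\prec\mu_i\|D_iFx\|$.*

*(d) The projection of $U$ on the columns of $LF$ is $O_\prec(1)$.*

*Proof.* (a) With $\tilde x=P'x$, Assumption A gives

$$|x|_p^2\asymp\sum_{j\le q}\tilde x_j^2\min\{p,(1-\psi_j)^{-1}\}+\sum_{j>q}\tilde x_j^2 .$$

Both claims follow, with $x_2$ carrying the coordinates for which $1-\psi_j\le1/p$.

(b) Fix $x$ with $|x|_p=1$. Given the past up to $t-p$, the variable $x'(f_t-f_{t-p})$ is normal with unit variance. It therefore exceeds $1/2$ in absolute value with conditional probability at least $1/2$. Azuma's inequality along each residue class modulo $p$ gives $\|(I-L^p)Fx\|^2\gtrsim T$ outside an event of probability $Te^{-c\ell^2}$. Since $\|Fx\|\prec T|x|_p$ for all $x$ by (A.4) and (a), a net of mesh $1/T$ makes the bound uniform.

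(c) We have $\sum_j\|\Psi^{j+1}-\Psi^j\|\lesssim1$, so $\Delta F$ is a bounded linear image of $U$. Also $\mathrm{var}(f_t'x)=|x|_t^2$. This gives the two sup-norm bounds. The lower bounds follow from (b) with $p=1$ and $p=\lfloor T/\ell^2\rfloor$, using (a) and $\|LFx\|^2=\|Fx\|^2-(f_T'x)^2$. Finally $\|Fx\|\prec T\|x\|\prec\sqrt T\|\Delta Fx\|$, and (A.1) gives the last claim.

(d) The vector $U'LFx$ has mean zero, so it is $O_\prec(\sqrt T|x|_T)$ by (A.4). Now apply (c). □

Let $S_0$ be the span of the columns of $F$ and $LF$.

**Lemma A.2.** *Under the conditions of Theorem 1:*

*(a) $\|e_i\|_\infty\prec s_i/\sqrt T$, $\ |\langle\epsilon_i,Le_i\rangle|\prec s_i$, $\ |w_i^*-w_i|\prec T^{-1/2}$, and $\|(\epsilon_1,\dots,\epsilon_N)\|_{op}^2\prec N+T$.*

*(b) $|\langle\epsilon_i,y\rangle|\prec\|y\|$ for $y\in S_0$, and $|\langle D_iFx,Le_i\rangle|\prec\|Fx\|$.*

*(c) $s_i\prec\mathrm{dist}(Le_i,S_0)$ for all $i$. Simultaneously for all subspaces $S$ of dimension at most $6r$, $s_i\prec\mathrm{dist}(Le_i,S)$ for all but a bounded number of $i$.*

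*Proof.* (a) Use (A.4) and $\mathrm{var}(e_{it})\lesssim1/\bar\kappa_i$. The operator norm bound follows by the usual net argument, since each bilinear form in unit vectors is uniformly sub-Gaussian.

(b) Condition on $F$. For the second claim use (A.3). The matrix $(\kappa_iL'L-\Delta)D_i^{-1}$ is bounded by (A.1), and $|f_T'x\,e_{iT}|\prec\|Fx\|$ by Lemma A.1(c).

(c) Let $\Pi$ project off the eigenvectors of $\Delta'\Delta$ for its $j_0=\lceil\ell^3\rceil$ smallest eigenvalues. Since $\mathrm{var}(e_i)\asymp(\Delta'\Delta+\kappa_i^2I)^{-1}$,

$$E\|\Pi e_i\|^2\asymp\frac T{\kappa_i+j_0/T}\gtrsim\frac{s_i^2}{j_0},\qquad \|\mathrm{var}(\Pi e_i)\|_{op}\lesssim\frac{E\|\Pi e_i\|^2}{j_0}.$$

Put $x_i=\Pi e_i/(E\|\Pi e_i\|^2)^{1/2}$. By (A.4), $x_i'x_j=Ex_i'x_j+O(\ell^{-1/2})$, and $|Ex_i'x_j|\lesssim|\tau_{ij}|$. Thus $\|x_i\|\to1$, and the Gram matrix of any $m$ of the $x_i$ has operator norm $\lesssim1+m\ell^{-1/2}$.

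Let $\tilde S=\Pi(L'S+\mathbb R\iota_T)$. Because $L'Le_i=e_i-e_{iT}\iota_T$, we have $\mathrm{dist}(Le_i,S)\ge\mathrm{dist}(\Pi e_i,\tilde S)$. Suppose $m$ of the $x_i$ have squared projection at least $1/2$ on $\tilde S$. Then $m\lesssim(6r+1)(1+m\ell^{-1/2})$, so $m\lesssim1$. Every other index satisfies the claim. For $S=S_0$, which is independent of the errors, all squared projections are $O(\ell/j_0)$ by (A.4). □

**Proof of Theorem 1.** Let $\hat r_i=\hat D_i(z_i-\hat F\hat\lambda_i)$ and $c_i=\hat F\hat\lambda_i-F\lambda_i$. Then

$$y_i^0:=\epsilon_i-\hat r_i=(\hat\rho_i-\rho_i)Le_i+\hat D_ic_i .$$

By hypothesis, $G(\hat\theta,\hat F)$ is at most the value of $G$ at the true parameters and factors. The quantity $\langle m,Km\rangle+\ln|J|-\ln|K|$ is always nonnegative, and it is $O_\prec(T)$ at the truth. The function $w\|\epsilon_i\|^2-T\ln w$ exceeds its minimum by an amount $\asymp T(w-w_i^*)^2$. Hence

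$$\sum_i\{\|y_i^0\|^2+T(\hat w_i-w_i^*)^2\}\prec N+T+\sum_i|\langle\epsilon_i,y_i^0\rangle| .$$

Let $S$ be spanned by the columns of $F,F^o,\hat F$ and their lags, with projection $P_S$. Let $\mathcal G$ be the set of indices for which Lemma A.2(c) holds for $S$. For $i\in\mathcal G$, projecting $y_i^0$ off $S$ gives $s_i|\hat\rho_i-\rho_i|\prec\|y_i^0\|$. It follows that $\|\hat D_ic_i\|\prec\|y_i^0\|$ and

$$|\langle\epsilon_i,y_i^0\rangle|\prec(1+\|P_S\epsilon_i\|)\|y_i^0\| .$$

As in the literature on interactive effects (e.g. Moon and Weidner, 2015), the operator norm bound gives $\sum_i\|P_S\epsilon_i\|^2\prec N+T$. For the boundedly many $i\notin\mathcal G$, use $\|\epsilon_i\|\prec\sqrt T$. The Cauchy–Schwarz inequality now yields

$$\sum_i\{\|\hat r_i-\epsilon_i\|^2+T(\hat w_i-w_i^*)^2\}\prec N+T. \tag{A.6}$$

The claims for $\hat\rho_i$ and $\hat\sigma_i^2$ follow. The matrix $\sum_{\mathcal G}c_i\lambda_i'(\sum_{\mathcal G}\lambda_i\lambda_i')^{-1}$ has the form $\hat FR-F$. Its first difference has squared norm $\lesssim N^{-1}\sum_{\mathcal G}\|\Delta c_i\|^2\prec(N+T)/N$, by (A.1). □

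## Appendix B: The comparison point, the rotation, and existence

Assumption E is in force from now on. Since $n\le4N$, it implies that $1/N+1/T$ is negligible and that

$$b\ge\tfrac12,\qquad v\lesssim\frac1n,\qquad \frac{1+N/T}{n}+\frac{b^2}T+\frac{bN}{T^2}\lesssim\zeta^2 .$$

Put $\beta=\{(1+Tv)/n\}^{1/2}$ and $\nu_i=1/b+\sum_j|\tau_{ij}|\kappa_j$. Then

$$\bar\kappa_i\lesssim\nu_i\lesssim1,\qquad \sum_i\nu_i^2\lesssim n,\qquad \sum_i\nu_i\lesssim nb=1/v. \tag{B.1}$$

By (A.1), Assumption B, and the inequality $\|x\|_\infty^2\le2\|x\|\|\Delta x\|$,

$$\langle x,Jx\rangle\asymp\langle x,J_0x\rangle\asymp N\|\Delta x\|^2+n\|x\|^2\ge\|x\|_\infty^2/v. \tag{B.2}$$

Summing over the eigenvalues of $\Delta'\Delta$ gives $\mathrm{tr}J^{-1}\asymp Tv$ and $\mathrm{tr}(\Delta J^{-1}\Delta')\lesssim T/N$. By (3), the error of the infeasible smoother is

$$h:=F^o-F=J^{-1}\Big(\sum_jw_jD_j'\epsilon_j\lambda_j'-KF\Big), \tag{B.3}$$

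where $KF=U-L'U\Psi$ has covariance $K$.

**Lemma B.1.**

*(a) $\mathrm{var}(h)\asymp J^{-1}$, with equality if $\Omega$ is diagonal. Hence $\|h\|_\infty\prec\sqrt v$ and $\|\Delta h\|^2\prec T/N$.*

*(b) For nonrandom $B$ with $\|B\|_{op}\lesssim1$, $\ \|h'B\epsilon_i\|+\|h'BU\|+\|h'B\Delta F\|\prec1+Tv$.*

*(c) $\|h'\Delta'\epsilon_i\|+\|h'\Delta'\Delta F\|\prec1+Tv\nu_i$.*

*(d) For $y\in S_0$, $\ \|y'h\|+\|y'Lh\|+b\|y'\Delta h\|\prec\beta\|y\|$.*

*Proof.* Part (a) follows from (B.3), $\Omega\asymp I$ and (A.4).

(b) The covariance of $\mathrm{vec}\,h$ with $\epsilon_i$ is $J^{-1}\sum_jw_j\tau_{ij}(\lambda_j\otimes D_j')$. Its covariances with $U$ and $\Delta F$ are also $J^{-1}$ times bounded matrices. So the means are $O(\mathrm{tr}J^{-1})$. By (A.4) the fluctuations are $O_\prec(\sqrt{Tv})$.

(c) By Cauchy–Schwarz for traces, the first mean is at most a constant times

$$\sum_j|\tau_{ij}|\sqrt{T/N}\,\big(\sqrt{T/N}+\kappa_j\sqrt{Tv}\big)\lesssim Tv\nu_i .$$

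The covariance of $h$ with $F$ is $-J^{-1}$, so the second mean is $O(T/N)$. Both fluctuations are $O_\prec(\sqrt{T/N})$.

(d) The part of $h$ driven by $\epsilon$ is independent of $F$ and has covariance $\lesssim J^{-1}$. It contributes $O_\prec(\|y\|/\sqrt n)$. The other part, $h_1=-J^{-1}KF$, has covariance $\lesssim J^{-2}$. Hence $\|h_1\|^2\prec Tv/n$ and $\|\Delta h_1\|^2\prec Tv/N$. □

Put $\delta_i^*=\rho_i^*-\rho_i$, $d_i^*=\lambda_i^*-\lambda_i$ and $q_i=\delta_i^*Le_i+D_i^*Fd_i^*$. Then $D_i^*(z_i-F\lambda_i^*)=\epsilon_i-q_i$, and this vector is orthogonal to $D_i^*F$. Let $d_i^\circ=(F'D_i'D_iF)^{-1}F'D_i'\epsilon_i$.

**Lemma B.2.**

*(a) $s_i|\delta_i^*|\prec1$, $\ \kappa_i^*\prec\bar\kappa_i$, $\ \|D_i^*Fx\|\asymp\|D_iFx\|$, and $|\langle D_i^*Fx,Le_i\rangle|\prec\|Fx\|$.*

*(b) $\|D_iFd_i^*\|\prec1$. Hence $\|d_i^*\|\prec T^{-1/2}$, $\ \|Fd_i^*\|\prec\mu_i$, $\ \|q_i\|_\infty\prec T^{-1/2}$ and $|\langle\epsilon_i,q_i\rangle|\prec1$.*

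*(c) $\|D_iF(d_i^*-d_i^\circ)\|\prec\eta_i$.*

*Proof.* We have $|\delta_i^*|\le|\langle\epsilon_i,Le_i\rangle|/\|Le_i\|^2\prec1/s_i$. So $(D_i^*-D_i)Fx$ is an element of $S_0$ with norm $\prec\|Fx\|/s_i\prec\eta_i\|D_iFx\|$. With Lemma A.2(b) this gives (a).

The vector $D_i^*Fd_i^*$ is the projection of $\epsilon_i-\delta_i^*Le_i$ on a subspace of $S_0$, so it is $O_\prec(1)$. The rest of (b) follows from Lemmas A.1(c) and A.2.

For (c), let $\|D_iFx\|=1$. The normal equations for $d_i^\circ$ and $d_i^*$ give

$$\langle D_iFx,D_iF(d_i^\circ-d_i^*)\rangle=\langle D_i^*Fx,\epsilon_i-D_i^*Fd_i^*\rangle+O_\prec(\eta_i)=\delta_i^*\langle D_i^*Fx,Le_i\rangle+O_\prec(\eta_i).$$

By (a), this is $O_\prec(\eta_i)$. □

In particular, the starred values lie in the parameter space. Define

$$e_i^*=z_i-F^o\lambda_i^*=e_i-Fd_i^*-h\lambda_i^*,\qquad r_i^*=D_i^*e_i^*=\epsilon_i-q_i-D_i^*h\lambda_i^* .$$

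The two lemmas give

$$\|D_i^*h\|^2\prec Tv\nu_i,\quad \|e_i^*\|\prec s_i,\quad \|r_i^*\|\prec\sqrt T,\quad \sum_i\|r_i^*-\epsilon_i\|^2\prec N+T. \tag{B.4}$$

Now let $\hat\theta$ be as in Theorem 1. Put

$$\delta_i=\hat\rho_i-\rho_i^*,\quad \gamma_i=\hat w_i-w_i^*,\quad y_i=r_i^*-\hat r_i,\quad \mathcal E=\sum_i(\|y_i\|^2+T\gamma_i^2).$$

These do not depend on the rotation, and $\mathcal E\prec N+T$ by (A.6) and (B.4). For a given rotation put

$$k=\hat F-F^o,\qquad d_i=\hat\lambda_i-\lambda_i^*,\qquad X_i=s_i|\delta_i|+\|\hat D_iFd_i\| .$$

Then $\sqrt T(|\delta_i|+\|d_i\|)\prec X_i$, and

$$y_i=y_i^F+y_i^h+\hat D_ik\hat\lambda_i,\qquad y_i^F=\delta_iL(e_i-Fd_i^*)+\hat D_iFd_i,\qquad y_i^h=\hat D_ihd_i-\delta_iLh\lambda_i^* . \tag{B.5}$$

**Lemma B.3.** *We have $\sum_i\hat\kappa_i^2\lesssim n$, and there is a rotation for which:*

*(a) $n\|k\|^2+nb\|\Delta k\|^2\prec\mathcal E$. In particular $\|k\|\ll\sqrt T$.*

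*(b) $X_i\prec\|y_i\|+\|\hat D_ik\|$ for every $i$.*

*(c) $\sum_is_i^2\delta_i^2+\sum_i\hat\kappa_i^2\|Fd_i\|^2+b^{-1}\sum_iX_i^2\prec\mathcal E$.*

*Proof.* Write $y_i=\delta_iLe_i^*+\hat D_ic_i$, where now $c_i=\hat F\hat\lambda_i-F^o\lambda_i^*$. Take $S$ and $\mathcal G$ as in the proof of Theorem 1. Since $y_i-\delta_iLe_i\in S$,

$$s_i|\delta_i|+\|\Delta c_i\|+\hat\kappa_i\|c_i\|\prec\|y_i\|\qquad(i\in\mathcal G). \tag{B.6}$$

Thus $\sum_i(\hat\kappa_i-\kappa_i)^2+\sum_i\|d_i^*\|^2\prec1+N/T\ll n$. It follows that $\sum_i\hat\kappa_i^2\lesssim n$, and that

$$H_1=\sum_{\mathcal G}\lambda_i^*\lambda_i^{*\prime}\gtrsim NI_r,\qquad H_2=\sum_{\mathcal G}\hat\kappa_i^2\lambda_i^*\lambda_i^{*\prime}\gtrsim nI_r .$$

Define $k_1=\sum_{\mathcal G}c_i\lambda_i^{*\prime}H_1^{-1}$ and $k_2=\sum_{\mathcal G}\hat\kappa_i^2c_i\lambda_i^{*\prime}H_2^{-1}$. Each has the form $k_j=\hat FR_j-F^o$. By (B.6),

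$$\|\Delta k_1\|^2\prec\mathcal E/N,\qquad \|k_2\|^2\prec\mathcal E/n .$$

So $R_1$ fits the differences and $R_2$ fits the levels. We now combine them.

Since $\|\Delta h\|+\|\Delta k_1\|\ll\sqrt T$, the matrix $\Delta\hat FR_1$ has rank $r$, and $R_1$ is invertible. Let $Q=R_1^{-1}R_2-I$. Then

$$F^oQ=k_2-k_1(I+Q).$$

Apply $I-L^p$ with $p=\lceil b\rceil$, using $\|(I-L^p)x\|\le\min(2\|x\|,\,p\|\Delta x\|)$. Lemma A.1(b) and $\|h\|\ll\sqrt T$ give

$$\sqrt T|Q|_p\prec\sqrt{\mathcal E/n}\,(1+\|Q\|).$$

As $\mathcal E/n\ll T$, it follows that $T|Q|_p^2\prec\mathcal E/n$.

Split the columns of $Q$ by Lemma A.1(a), so that $Q=Q_1+Q_2$ and $T|Q_1|_T^2+Tb\|Q_2\|^2\prec\mathcal E/n$. Both $Q$ and $Q_1$ tend to zero, so $R=R_2(I+Q_1)^{-1}$ is invertible. For this rotation,

$$k(I+Q_1)=k_2-F^oQ_1=F^oQ_2+k_1(I+Q).$$

By Lemma A.1(c), the middle expression gives $\|k\|^2\prec\mathcal E/n$. The last gives $\|\Delta k\|^2\prec T\|Q_2\|^2+\mathcal E/N\prec\mathcal E/(nb)$. This proves (a).

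For (b), projecting $y_i^F$ off $S_0$ gives $s_i|\delta_i|\prec\|y_i^F\|$, and hence $X_i\prec\|y_i^F\|$. By (B.5),

$$\|y_i^F\|\lesssim\|y_i\|+\|\hat D_ik\|+(\|h\|+\|k\|)(|\delta_i|+\|d_i\|).$$

The last term is $\ll X_i$ and can be absorbed.

For (c), write $c_i=\hat Fd_i+k\lambda_i^*$ and note that $\|\hat Fd_i\|\asymp\|Fd_i\|$. Then (B.6) gives $\hat\kappa_i\|Fd_i\|\prec\|y_i\|+\hat\kappa_i\|k\|$ on $\mathcal G$. This bounds the first two sums over $\mathcal G$, and (b) covers the boundedly many other indices. Finally, (b) and (a) give $\sum_iX_i^2\prec\mathcal E+N\|\Delta k\|^2+n\|k\|^2\prec b\mathcal E$. □

We use this rotation from now on. Put $\varepsilon^2=(nb+\mathcal E)/(nT)\ll1$. Lemmas B.2 and B.3, with (B.1), give

$$\begin{aligned}\sum_i\{\|\hat\lambda_i-\lambda_i\|^2+(\hat w_i-w_i)^2\}&\prec nb\,\varepsilon^2,\\ \sum_i\{\|\hat\kappa_i\hat\lambda_i-\kappa_i\lambda_i\|^2+\kappa_i^2(\hat w_i-w_i)^2\}&\prec n\varepsilon^2.\end{aligned} \tag{B.7}$$

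Let $M_j=\sum_iw_i\kappa_i^j\lambda_i\lambda_i'$ for $j=0,1,2$, so that $\|M_j\|\lesssim Nb^{-j}$. By (A.2), and by (B.7) with Cauchy–Schwarz,

$$J_0x=\Delta'\Delta x(M_0-M_1)+xM_2+\iota_Tx_T'(M_1-M_2),\qquad \|\hat M_j-M_j\|\prec\varepsilon Nb^{-j}. \tag{B.8}$$

In view of (B.2), $\hat J_0=\{1+O_\prec(\varepsilon)\}J_0$ as quadratic forms.

**Existence of the maximizer.** Take any $\hat\theta$ as in Theorem 1, rotated as above. Its loadings are bounded by (B.7), and $\ln|\hat J|\ge0$. For $x,y\in\mathbb R^r$,

$$\hat Fx-L\hat Fy=Ux+LF(\Psi'x-y)+(h+k)x-L(h+k)y .$$

Lemma A.1(c,d), $U'U/T\to_pI_r$ and $\|h+k\|\ll\sqrt T$ show that this has norm at least $\|x\|+\|y\|$. The upper bound on $G(\hat\theta,\hat F)$ therefore bounds

$$\mathrm{tr}\,\hat\Sigma^{-1}+\|\hat\Psi'\hat\Sigma^{-1/2}\|^2+T\ln|\hat\Sigma|$$

from above. So, for the given sample, all these rotated values lie in one compact subset of the parameter space. The likelihood is continuous and invariant to rotation, and hence attains its supremum. □

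## Appendix C: Proof of the convergence rate and the representations

Let $\hat\theta$ now be a maximizer. Let $\xi\sim N(0,\hat J^{-1})$ be an auxiliary $T\times r$ matrix, and let $E_\xi$ integrate over $\xi$ alone. Since $\hat J\gtrsim J$, we have $E_\xi\|\xi\|^2\lesssim Tv$ and $E_\xi\|D_i^*\xi\|^2\prec Tv\nu_i$. Put $p_i(\lambda,\rho)=E_\xi\|D(\rho)\xi\lambda\|^2$, with values $\hat p_i$ and $p_i^*$ at the hatted and starred parameters.

By concavity, $\ln|J(\theta)|\le\ln|\hat J|+E_\xi\langle\xi,J(\theta)\xi\rangle-rT$ for every $\theta$, with equality at $\hat\theta$. This is the EM inequality of Dempster et al. (1977). It shows that $(\hat\theta,\hat F)$ minimizes, jointly over the arguments $(\theta,m)$,

$$\sum_i\Big\{w_i\big[\|D(\rho_i)(z_i-m\lambda_i)\|^2+p_i(\lambda_i,\rho_i)\big]-T\ln w_i\Big\}+E_\xi\langle m+\xi,K(m+\xi)\rangle+T\ln|\Sigma| . \tag{C.1}$$

Let $F^\xi=F^o+\xi$ and $U^\xi=F^\xi-LF^\xi\Psi^{*\prime}$. The following quantities play the role of scores at the comparison point:

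$$A_i=2\langle r_i^*,y_i^F+y_i^h\rangle+p_i^*-\hat p_i,\qquad B_i=\|r_i^*\|^2+p_i^*-\|\epsilon_i\|^2,$$

$$A_0(Q)=E_\xi\langle LF^\xi Q,U^\xi\rangle,\qquad B_0=E_\xi U^{\xi\prime}U^\xi-U'U .$$

**Lemma C.1.** *The following hold, with (a) and (b) being one-sided bounds.*

*(a) $\langle\epsilon_i-q_i,y_i^F\rangle\prec\mu_i|\delta_i|+T^{-1/4}s_i|\delta_i|X_i$.*

*(b) $A_i\prec\{\mu_i+(1+Tv)(1+\|d_i\|)\}|\delta_i|+(1+Tv\nu_i)\|d_i\|+\beta\nu_i\hat\kappa_i\|Fd_i\|+T^{-1/4}s_i|\delta_i|X_i$.*

*(c) $|B_i|\prec1+Tv\nu_i$, $\ \|B_0\|\prec1+Tv$, and $|A_0(Q)|\prec\beta\|LFQ\|+(1+Tv)\|Q\|$.*

*Proof.* (a) We have $\delta_i\langle\epsilon_i-\delta_i^*Le_i,Le_i\rangle\le0$. Indeed the inner product vanishes unless $\rho_i^*=1$, and in that case it is nonnegative while $\delta_i\le0$. Next,

$$|\langle D_i^*Fd_i^*,Le_i\rangle|+|\langle\epsilon_i-q_i,LFd_i^*\rangle|\prec\|Fd_i^*\|\prec\mu_i .$$

It remains to bound $\langle\epsilon_i-q_i,\hat D_iFd_i\rangle$. It is $O_\prec(X_i)$ by Lemma A.2(b). This suffices unless $\eta_is_i|\delta_i|\le\ell^{-c}$ for a large constant $c$. In that case

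$$\|\delta_iLFd_i\|\prec\eta_is_i|\delta_i|\,\|D_i^*Fd_i\|$$

implies $\|D_i^*Fd_i\|\le2X_i$. By orthogonality the term equals $-\langle\epsilon_i-q_i,\delta_iLFd_i\rangle$, which is then $O_\prec(\eta_is_i|\delta_i|X_i)$.

(b) Recall that $r_i^*=\epsilon_i-q_i-D_i^*h\lambda_i^*$. By (A.3) applied with $\rho_i$, Lemma B.1(b), and the bound $\|h_Te_{iT}\|+|\delta_i^*|\|h\|\|e_i\|\prec\sqrt{Tv}$,

$$\|(D_i^*h)'Le_i\|\prec1+Tv .$$

By (A.3) applied with $\rho_i^*$, and (A.1),

$$\|(D_i^*h)'LFd_i^*\|\lesssim\|h_T\||f_T'd_i^*|+\|h\|\|D_i^*Fd_i^*\|\prec\sqrt{Tv}.$$

Writing $D_i^*=\Delta+\kappa_i^*L$ and using Lemma B.1(b,c,d) and (B.4),

$$\|(D_i^*h)'\Delta F\|+\|(D_i^*h)'\epsilon_i\|+\|(D_i^*h)'r_i^*\|\prec1+Tv\nu_i,$$

$$\|(D_i^*h)'LFd_i\|\prec\beta\nu_i\|Fd_i\|,\qquad \|(Lh)'r_i^*\|\prec1+Tv .$$

Since $\hat D_i=\Delta+\hat\kappa_iL=D_i^*-\delta_iL$, these displays bound $\langle D_i^*h\lambda_i^*,y_i^F\rangle$ and $\langle r_i^*,y_i^h\rangle$ as required. Finally, by convexity,

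$$p_i^*-\hat p_i\le2E_\xi\langle D_i^*\xi\lambda_i^*,\ \delta_iL\xi\hat\lambda_i-D_i^*\xi d_i\rangle\prec Tv|\delta_i|(1+\|d_i\|)+Tv\nu_i\|d_i\| .$$

(c) Expanding $\|r_i^*\|^2$ and using the bounds above gives the claim for $B_i$. Let $U^*=F-LF\Psi^{*\prime}$. It is orthogonal to $LF$. By Lemma A.1, $\|U^*-U\|\prec1$, $\|U^{*\prime}U^*-U'U\|\prec1$ and $\|\Psi^*-\Psi\|\prec T^{-1/2}$. Since $U^\xi=U^*+(h+\xi)-L(h+\xi)\Psi^{*\prime}$,

$$A_0(Q)=\langle LFQ,h-Lh\Psi^{*\prime}\rangle+\langle LhQ,U^*\rangle+O_\prec(Tv\|Q\|).$$

Lemma B.1(b,d) bounds this expression and the cross terms in $B_0$. □

Because $|\delta_i|\le2$ and $\sqrt T\,v\lesssim\beta$, Lemma C.1 implies

$$A_i\prec\beta_1X_i+aX_i^2,\qquad |B_i|+\|B_0\|\prec\sqrt T\beta_1,\qquad |A_0(Q)|\prec\beta_1\|LFQ\|, \tag{C.2}$$

with $a$ negligible and $\beta_1=T^{-1/4}+\beta$.

**Lemma C.2.** *If (C.2) holds for some, possibly random, $\beta_1\ll\sqrt T$, then $\chi\prec\beta_1+\|k\|$. Consequently $\chi\ll\sqrt T$, $\ \max_i\|\hat\lambda_i\|\lesssim1$, and*

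$$\|\hat K-K\|_{op}+\|(\hat K-K)F^o\|_\infty\prec(1+\chi)/\sqrt T. \tag{C.3}$$

*Proof.* In (C.1), keep $m=\hat F$ and replace $(\hat\lambda_i,\hat\rho_i)$ by $(\lambda_i^*,\rho_i^*)$. This gives $\|r_i^*-y_i\|^2+\hat p_i\le\|r_i^*-D_i^*k\lambda_i^*\|^2+p_i^*$, that is,

$$\|y_i\|^2\le A_i+2\langle r_i^*,\hat D_ikd_i-\delta_iLk\lambda_i^*\rangle+\|D_i^*k\lambda_i^*\|^2\prec(\beta_1+\|k\|)X_i+aX_i^2+\|k\|^2 .$$

With Lemma B.3(b), we obtain $X_i+\|y_i\|\prec\beta_1+\|k\|$.

Next, $T\hat\sigma_i^2$ is the point of $[T/C,TC]$ nearest to

$$\|\hat r_i\|^2+\hat p_i=\|\epsilon_i\|^2+B_i+\|y_i\|^2-2\langle r_i^*,y_i\rangle+\hat p_i-p_i^* .$$

As $|\hat p_i-p_i^*|\lesssim Tv(|\delta_i|+\|d_i\|)$, we get $\sqrt T|\hat\sigma_i^2-\sigma_i^{*2}|\prec\beta_1+\|k\|$.

Let $Q=(\hat\Psi-\Psi^*)'$. The normal equations for $\hat\Psi$ in (C.1) give

$$E_\xi\|L(F^\xi+k)Q\|^2=E_\xi\langle L(F^\xi+k)Q,\ U^\xi+k-Lk\Psi^{*\prime}\rangle .$$

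Since $\sqrt T\|Q\|\prec\|LFQ\|$, the left side is $\asymp\|LFQ\|^2$ and the right side is $A_0(Q)+O_\prec(\|k\|\|LFQ\|)$. Hence $\|LFQ\|\prec\beta_1+\|k\|$.

The matrix $T\hat\Sigma$ is the expected Gram matrix of $U^\xi+k-Lk\Psi^{*\prime}-L(F^\xi+k)Q$. It therefore equals $U'U+B_0+O_\prec\{\sqrt T(\beta_1+\|k\|)\}$. This proves the bound on $\chi$.

Finally, $\|\hat\Psi-\Psi\|$, $\|\hat\Sigma-I\|$ and $\|LF(\hat\Psi-\Psi)'\|_\infty$ are all $\prec(1+\chi)/\sqrt T$. The operator $\hat K-K$ is block tridiagonal with blocks of this order. Also $\hat KF=Y-L'Y\hat\Psi$, where $Y=\{U-LF(\hat\Psi-\Psi)'\}\hat\Sigma^{-1}$. Together with $\|U\|_\infty+\|h\|_\infty\prec1$, this gives (C.3). □

**Proposition C.1.** $\mathcal E\prec\zeta^2T/b$.

*Proof.* Compare the minimum of (C.1) with its value at $m=F^o$, the starred series parameters, and $(\hat\Psi,\hat\Sigma)$. For some constant $c>0$,

$$c\,\mathcal E\le\sum_i(\hat w_iA_i+|\gamma_iB_i|)+2\Big\{\sum_i\hat w_i\langle r_i^*,\hat D_ik\hat\lambda_i\rangle-\langle\hat KF^o,k\rangle\Big\}. \tag{C.4}$$

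Consider the first sum. By (B.1) and $bT/N=Tv$,

$$\sum_i\frac{(\mu_i+1+Tv)^2}{s_i^2}\lesssim\sum_i\eta_i^2+Tv,\qquad \frac bT\sum_i(1+Tv\nu_i)^2\lesssim\frac{bN}T+Tv,\qquad \beta^2\sum_i\nu_i^2\lesssim1+Tv .$$

Put $\mathcal E_0=\sum_i\eta_i^2+Tv+b(1+N/T)$. Lemma C.1, $\|d_i\|\lesssim1$, Cauchy–Schwarz and Lemma B.3(c) bound the first sum by

$$O_\prec\big\{\sqrt{\mathcal E_0\mathcal E}+(b^2/T)^{1/4}\mathcal E\big\}.$$

By (3), $\langle KF^o,k\rangle=\sum_iw_i\langle\epsilon_i-D_ih\lambda_i,D_ik\lambda_i\rangle$. The braces in (C.4) therefore equal $I_1-I_2-I_3-I_4$, where

$$I_1=\sum_i\langle r_i^*,\ \Delta k(\hat w_i\hat\lambda_i-w_i\lambda_i)+Lk(\hat w_i\hat\kappa_i\hat\lambda_i-w_i\kappa_i\lambda_i)\rangle,\qquad I_2=\sum_iw_i\langle q_i,D_ik\lambda_i\rangle,$$

$$I_3=\sum_iw_i\langle D_i^*h\lambda_i^*-D_ih\lambda_i,\ D_ik\lambda_i\rangle,\qquad I_4=\langle(\hat K-K)F^o,k\rangle .$$

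*The term $I_1$.* The matrix $(r_1^*,\dots,r_N^*)$ has operator norm $\prec\sqrt{N+T}$, by Lemma A.2(a) and (B.4). So (B.7) and Lemma B.3(a) give

$$|I_1|\prec\sqrt{N+T}\,\varepsilon\sqrt{\mathcal E}\le\sqrt{b(1+N/T)\mathcal E}+\zeta\mathcal E .$$

*The term $I_2$.* Changing the sign of $\epsilon_i$ leaves $\rho_i^*$ and $w_i^*$ unchanged, and changes the signs of $e_i$, $d_i^*$ and $q_i$. Applying (A.5) to each entry,

$$\Big\|\sum_iw_iq_i\lambda_i'\Big\|\prec\sqrt N,\qquad \Big\|\sum_iw_i\kappa_iq_i\lambda_i'\Big\|\prec\sqrt n .$$

Thus $|I_2|\prec\sqrt N\|\Delta k\|+\sqrt n\|k\|\prec\sqrt{b\mathcal E}$.

*The term $I_3$.* We have $\|D_i^*h\lambda_i^*-D_ih\lambda_i\|^2\prec v\nu_i$ and $\sum_i\|D_ik\|^2\prec b\mathcal E$. Hence $|I_3|\prec\sqrt{b\mathcal E}$.

*The term $I_4$.* By (C.3) and Lemma C.2, $|I_4|\prec(1+\chi)\|k\|\prec\sqrt{(1+Tv)\mathcal E}+\mathcal E/n$.

After absorbing the negligible multiples of $\mathcal E$, we obtain $\mathcal E\prec\mathcal E_0$. By the definition of $\zeta$, $\ b\mathcal E_0/T\lesssim\zeta^2$. □

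**Proof of Theorem 2.** Existence was shown in Appendix B. Proposition C.1 gives $\|k\|^2\prec\zeta^2Tv$. Also $\beta^2\lesssim\zeta^2Tv$, because $\zeta^2\ge1/n$ and $\zeta^2Tv\ge Nv/n=b/n$. Lemma C.2 completes the proof. □

**Proof of Theorem 3.** Now $b\asymp1$ and $J\asymp NI$. Since $F^o$ is the conditional mean of $F$, the error $h$ is $N(0,J^{-1})$ and independent of the data.

Put $\beta_1=T^{-1/4}+N^{-1/2}+\chi/N$. Every parameter is estimated with error $\prec(1+\chi)/\sqrt T$, so $\|\hat J^{-1}-J^{-1}\|_{op}\prec(1+\chi)/(N\sqrt T)$. Two bounds follow from independence and (A.4):

(i) $\|y'h\|+\|y'Lh\|\prec N^{-1/2}\|y\|$ for $y$ in the span of $z_i$, $Lz_i$ and the columns of $F^o$ and $LF^o$.

(ii) $\|h'Bh-E_\xi\xi'B\xi\|\prec\sqrt T\beta_1$ for $B\in\{I,L,L',L'L\}$.

We verify (C.2) with this $\beta_1$. Define

$$\begin{aligned}\Gamma_i(\lambda,\rho)&=\|D(\rho)(z_i-F\lambda)\|^2-\|D(\rho)(z_i-F^o\lambda)\|^2-p_i(\lambda,\rho)\\&=2\langle D(\rho)(z_i-F^o\lambda),D(\rho)h\lambda\rangle+\big\{\|D(\rho)h\lambda\|^2-p_i(\lambda,\rho)\big\}.\end{aligned}$$

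By (ii), the braces are a polynomial in $(\lambda,\rho)$ with coefficients $O_\prec(\sqrt T\beta_1)$. The vector $D(\rho)(z_i-F^o\lambda)$ lies in the space in (i). It has norm $\prec\sqrt T$ at the starred parameters. Moving to the hatted parameters changes it by $O_\prec(X_i)$, and changes $(\lambda,\rho)$ by $O_\prec(X_i/\sqrt T)$. Hence $|\Gamma_i^*|\prec\sqrt T\beta_1$ and $|\hat\Gamma_i-\Gamma_i^*|\prec\beta_1X_i$.

By (B.5), $B_i=-\Gamma_i^*+O_\prec(1)$ and

$$A_i=2\langle\epsilon_i-q_i,y_i^F\rangle+\hat\Gamma_i-\Gamma_i^*+\|y_i^F+y_i^h\|^2-\|y_i^F\|^2 .$$

As $\|y_i^F\|\prec X_i$ and $\|y_i^h\|\prec N^{-1/2}X_i$, Lemma C.1(a) gives (C.2) for $A_i$ and $B_i$.

Replacing $\xi$ by $-h$ turns $(F^\xi,U^\xi)$ into $(F,U^*)$. It thus turns $A_0$ into zero and $B_0$ into $O_\prec(1)$. The change consists of terms linear in $h$, bounded by (i), and quadratic terms, bounded by (ii). This gives the rest of (C.2).

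Return to (C.4). Apart from negligible multiples of $\mathcal E$, its first sum is now $\prec\beta_1\sqrt{N\mathcal E}$. So are $I_1,I_2,I_3$, since $1+N/T\lesssim N\beta_1^2$. The same holds for $I_4$, since $|I_4|\prec(1+\chi)\sqrt{\mathcal E/N}$. Therefore $\mathcal E\prec N\beta_1^2$ and $\|k\|\prec\beta_1$. Lemma C.2 gives $\chi\prec T^{-1/4}+N^{-1/2}+\chi/N$, and the last term is absorbed. □

**Proof of Corollary 1.** Here $\chi\ll1$, so $\|(\hat D_i-D_i)Fx\|\prec\eta_i\|D_iFx\|$. With Lemma B.2(c), this gives $\|D_iF(\hat\lambda_i-\lambda_i-d_i^\circ)\|\to_p0$.

Given $F$, the standardized $d_i^\circ$ is a weighted sum of the independent $\epsilon_{it}$, $t\le T$, with identity covariance. Its weights are $O_\prec(T^{-1/2})$ by Lemma A.1(c), so Lyapunov's theorem applies. The other claims follow from $\chi\to_p0$ and the classical limits for least squares in a first order autoregression (Phillips, 1987, for the unit root). □

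## Appendix D: Proof of results for the estimated factors

Fix $t$ and a unit vector $u\in\mathbb R^r$. Define the nonrandom matrix $g=v^{-1/2}J^{-1}(\iota_tu')$, so that $u'k_t=\sqrt v\,\langle g,Jk\rangle$.

We use the discrete form of the IMS localization formula (see Cycon et al., 1987). The operator $J$ is block tridiagonal with blocks $O(N)$. So multiplication by a scalar sequence $\phi$ satisfies

$$\langle\phi g,J\phi g\rangle-\langle\phi^2g,Jg\rangle=-\sum_s(\phi_{s+1}-\phi_s)^2g_s'J_{s,s+1}g_{s+1}. \tag{D.1}$$

**Lemma D.1.** *We have $\|\Delta g\|\lesssim N^{-1/2}$, $\ \|g\|\lesssim n^{-1/2}$, $\ \|g\|_\infty\lesssim\sqrt v$, $\ \|g\|_1\lesssim\sqrt{b/n}$, and $N\|\Delta'\Delta g\|_1\lesssim v^{-1/2}$.*

*Proof.* By (B.2), $\langle g,Jg\rangle=v^{-1/2}u'g_t\lesssim\langle g,Jg\rangle^{1/2}$. This gives the first three bounds.

Take $\phi_s=(s-t)/b$ in (D.1). Then $\langle\phi^2g,Jg\rangle=0$, so $n\|\phi g\|^2\lesssim Nb^{-2}\|g\|^2$, that is, $\|\phi g\|\lesssim\|g\|$. Since $\sum_s(1+\phi_s^2)^{-1}\lesssim b$, Cauchy–Schwarz gives $\|g\|_1\lesssim\sqrt b\,\|g\|$.

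If $b$ is below a large constant, the last bound follows from the fourth. Otherwise $M_0-M_1\gtrsim NI_r$, and we solve $Jg=v^{-1/2}\iota_tu'$ for $\Delta'\Delta g$ using (B.8). Each other term in that equation has $\|\cdot\|_1$ norm $\lesssim v^{-1/2}$. □

**Proof of Theorem 4.** Proposition C.1 gives $\varepsilon\prec\zeta$. By (B.8) and (C.3), $\hat J=\{1+O_\prec(\zeta)\}J$ as quadratic forms. This proves the claim for $\hat V_t$.

Let $\pi_i(\lambda,\rho)=g'W(\rho)(z_i-F\lambda)$, with values $\pi_i,\pi_i^*,\hat\pi_i$ at the true, starred and hatted parameters. Subtracting the two versions of (3) gives

$$\langle g,Jk\rangle=\sum_i(\hat w_i\hat\lambda_i'\hat\pi_i-w_i\lambda_i'\pi_i)-\langle g,(\hat J_0-J_0)(h+k)\rangle-\langle g,(\hat K-K)\hat F\rangle. \tag{D.2}$$

Put $\omega=\sqrt{b/(nT)}$. We bound the right side in four steps.

*Step 1: the last two terms.* By Lemmas B.1(a) and D.1, the matrices $Ng'\Delta'\Delta h$, $\ ng'h$ and $nb\,g_Th_T'$ have entries with bounded variance. So (B.8) gives $|\langle g,(\hat J_0-J_0)h\rangle|\prec\zeta$. By (B.8) and Lemma D.1, $\|(\hat J_0-J_0)g\|_1\prec\zeta v^{-1/2}$.

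By (C.3), the last term of (D.2) is $O_\prec\{\omega(1+\chi)(1+\|k\|_\infty)\}$, and $\omega(1+\chi)\prec\zeta$ by Theorem 2. Together the two terms are $O_\prec\{\zeta(1+\|k\|_\infty/\sqrt v)\}$.

*Step 2: bounds for one series.* By (A.4), $\|g'\Delta'\Delta e_i\|+\|g'\Delta'\Delta F\|\prec N^{-1/2}$. For $x=e_i$ or $x=Fd_i^*$, we have $\|x\|_\infty\prec s_i/\sqrt T$. Thus (A.2) and Lemma D.1 give, for these $x$ and all admissible $\rho,\tilde\rho$,

$$\|g'\{W(\rho)-W(\tilde\rho)\}x\|\prec\omega(\kappa+\tilde\kappa+1/b)\,s_i|\rho-\tilde\rho| . \tag{D.3}$$

Similarly, by Lemma A.1(c), for all $d\in\mathbb R^r$,

$$\|g'W(\rho)Fd\|\prec N^{-1/2}\|d\|+\omega(\kappa+1/b)\,\kappa\|Fd\| . \tag{D.4}$$

Also $\pi_i=g'D_i'\epsilon_i$ and $\|D_ig\|\lesssim\nu_i/\sqrt n$. With Lemma B.2, it follows that

$$\|\pi_i^*-\pi_i\|\prec\omega\nu_i,\qquad \|\pi_i\|+\|\pi_i^*\|\prec\frac{\nu_i}{\sqrt n},\qquad \|g'W(\rho_i)Fd\|\prec\omega\nu_i\|D_iFd\| . \tag{D.5}$$

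*Step 3: from the hatted to the starred parameters.* We have

$$\hat\pi_i-\pi_i^*=g'\{W(\hat\rho_i)-W(\rho_i^*)\}(e_i-Fd_i^*)-g'W(\hat\rho_i)Fd_i .$$

By (D.3), (D.4), Cauchy–Schwarz and Lemma B.3(c),

$$\sum_i\|\hat\pi_i-\pi_i^*\|\prec\omega\sqrt{n\mathcal E}+\sqrt{b\mathcal E/T}\prec\zeta .$$

Likewise $\sum_i\|\pi_i^*\|\,\|\hat w_i\hat\lambda_i-w_i^*\lambda_i^*\|\prec\sqrt{b\mathcal E/T}\prec\zeta$. Since $\hat w_i\hat\lambda_i$ is bounded, hats may be replaced by stars in the sum in (D.2), at cost $O_\prec(\zeta)$.

*Step 4: from the starred to the true parameters.* The remaining sum is

$$\sum_i\lambda_i'(w_i^*\pi_i^*-w_i\pi_i)+\sum_iw_i^*d_i^{*\prime}\pi_i^* .$$

Each term of the first sum is odd in $\epsilon_i$ and is $O_\prec(\omega\nu_i)$. By (A.5), that sum is $O_\prec(\sqrt{b/T})$.

In the second sum, replace $w_i^*d_i^{*\prime}\pi_i^*$ by $w_id_i^{\circ\prime}\pi_i$. By Lemma B.2(c) and (D.5), the total error is

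$$\prec\frac1{\sqrt T}\sum_i\Big(\omega+\frac{\eta_i}{\sqrt n}\Big)\nu_i\lesssim\frac{\sqrt{bN}}T+\Big(\frac1T\sum_i\eta_i^2\Big)^{1/2}\lesssim\zeta .$$

Given $F$, the sum $\sum_iw_id_i^{\circ\prime}\pi_i$ is a block diagonal quadratic form in $\epsilon$. Its matrix has squared norm $\prec\sum_i\nu_i^2/(nT)\lesssim1/T$, so its fluctuation is $O_\prec(T^{-1/2})$. By (D.5), its conditional mean is

$$\sum_i\mathrm{tr}\big[\{F'W(\rho_i)F\}^{-1}g'W(\rho_i)F\big]=O_\prec\Big(\frac{\omega}{\sqrt T}\sum_i\nu_i\Big)=O_\prec\Big(\frac{\sqrt{bN}}T\Big).$$

All these terms are $O_\prec(\zeta)$.

The four steps hold simultaneously for all $t$ and for $u$ in a basis. Hence

$$\|k\|_\infty/\sqrt v\prec\zeta\,(1+\|k\|_\infty/\sqrt v).$$

Since $\zeta$ is negligible, $\|k\|_\infty\prec\zeta\sqrt v$. □

**Proof of Corollary 2.** We have

$$u'V_tu=\sup_x\{2u'x_t-\langle x,Jx\rangle\}. \tag{D.6}$$

By (B.2) this is $\lesssim v$. For $t\ge b$, multiples of $x_s=(1-|s-t|/b)_+u$ show that it is $\gtrsim v$. Lemma B.1(a) then gives the claims about $\Upsilon_t$.

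Under C.1, $h_t$ is normal. Under C.2, $u'h_t/\sqrt v$ is a weighted sum of independent sub-Gaussian variables with weights $\lesssim\|g\|\to0$, so Lyapunov's theorem applies. Theorem 4 completes the proof. □

**Proof of Theorem 5.** Given the data, $F$ is $N(F^o,J^{-1})$. Anderson's (1955) inequality states that shifting a centered normal vector cannot raise the probability of a symmetric convex set. This gives the first claim.

Let $M$ project off the columns of $\tilde F$, so that $\min_R\|\tilde FR-F\|^2=\|MF\|^2$. By the same inequality, this is conditionally stochastically larger than $\|Mh\|^2$. The latter has conditional mean at least $\mathrm{tr}J^{-1}-r^2\|J^{-1}\|_{op}$ and variance at most $2\|J^{-1}\|_{op}\mathrm{tr}J^{-1}$. Since $\|J^{-1}\|_{op}/\mathrm{tr}J^{-1}\lesssim b/T\to0$, the lower bound follows.

The same calculation gives $\|h\|^2=\{1+o_p(1)\}\mathrm{tr}J^{-1}$. As $\|k\|^2\ll Tv$, the MLE attains the bound. □

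**Proof of Proposition 1.** Because $K\lesssim I$ and $J_0\gtrsim nI$, we may replace $J$ by $J_0$. Let $J_\infty$ be the corresponding operator on square summable sequences indexed by $\mathbb Z$. By the Fourier transform, the diagonal blocks of $J_\infty^{-1}$ equal the stated integral divided by $2\pi$. The two quadratic forms agree on sequences supported in $\{1,\dots,T-1\}$.

Let $x$ attain (D.6) for either operator, with value $V$. Put $m=\min(t,T-t)$ and $\phi_s=(1-|s-t|/m)_+$. By (D.1), the quadratic form at $\phi x$ equals

$$V+O(N\|x\|^2/m^2)=V\{1+O(b^2/m^2)\}.$$

Using $\phi x$ in (D.6) for the other operator shows that its value is at least $V\{1-o(1)\}$. The two values are therefore asymptotically equal.

The formula for $r=1$ follows from $(2\pi)^{-1}\int_{-\pi}^{\pi}(a_1-a_2\cos x)^{-1}dx=(a_1^2-a_2^2)^{-1/2}$. □
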